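# Limits of budget calibration in robust lot-sizing under yield uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust lot-sizing under yield uncertainty relies on budgets of uncertainty, which are usually tuned by simulation. We determine how much this tuning can achieve. We consider static plans over $T$ periods, independent uniform yields, and a backorder cost between one and a constant times the holding cost. The loss of a robust plan is the ratio of its expected cost, or of its 95th or 99th cost percentile, to the best value attained by a static plan. Even if one budget per period is tuned to the instance, the worst-case loss is $\Theta(T^{1/4})$. For stationary yields it is $\Theta(T^{1/6})$, which a cube-root budget attains and a square-root budget does not. If budgets must be nondecreasing, the $T^{1/6}$ lower bound persists for stationary holding and backorder costs and any fixed nondegenerate yield interval. In contrast, when holding costs vary by a bounded factor, an explicit non-monotone budget sequence has loss $O(\sqrt{\log T})$ for arbitrary yields, and this order is optimal.

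*Keywords:* Lot-sizing, Yield uncertainty, Robust optimization, Budget of uncertainty, Lower bounds

## 1. Introduction

In many production systems, only a random fraction of each lot can be sold. The resulting risk depends on the plan itself, because the yield errors of many small lots partly cancel, while the error of one large lot does not. A planning model should therefore value the splitting of lots correctly.

Metzker et al. (2022) address this lot-sizing problem (LSP) with a static robust model under a budgeted uncertainty set. They choose the budget by simulating uniform yields, and they recommend values between $0.2T$ and $0.4T$. In their experiments, the robust plans have a higher mean cost than the stochastic programming plans, but a lower 99th percentile. Since the model accepts a different budget in every period, one may hope that finer tuning makes it nearly optimal for whichever of these criteria the planner selects.

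We show that this is impossible in the worst case, and we find the exact order of the loss in the four settings of Table 1. Throughout, yields are independent and uniform, and the ratio of backorder to holding cost lies between 1 and a constant $\kappa$.

Table 1: Worst-case loss of the best budgets. Here $\nu(u)$ is the exponent of 2 in $u$.

| Holding costs | Yields | Budgets allowed | Loss | Attained by |
|---|---|---|---|---|
| arbitrary | arbitrary | any | $\Theta(T^{1/4})$ | $\Gamma_t=T^{1/2}$ |
| arbitrary | stationary | any | $\Theta(T^{1/6})$ | $\Gamma_t=T^{1/3}$ |
| stationary | stationary | nondecreasing | $\Theta(T^{1/6})$ | $\Gamma_t=T^{1/3}$ |
| within a constant factor | arbitrary | any | $\Theta(\sqrt{\log T})$ | $\Gamma_t=4^{\nu(T-t+1)}$ |

Our contribution is threefold. First, each lower bound gives one instance per horizon on which *every* optimal plan for *every* allowed budget sequence is poor. Second, the matching budgets need no simulation and leave the form of the mixed-integer linear program (MILP) unchanged. Third, the last two rows show that the customary monotonicity of budgets can cost a polynomial factor.

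Section 2 reviews related work, and Section 3 defines the model and the loss. Section 4 presents the bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Literature Review

The budgeted set is due to Bertsimas & Sim (2004). Bertsimas & Thiele (2006) apply it to inventory problems with uncertain demand and nondecreasing budgets. Central limit arguments suggest protection levels that grow as a square root (see also Mamani et al., 2017). Chu et al. (2019) and Metzker et al. (2022) treat uncertain supply and yield, and they study the effect of the budget numerically. Fairbrother et al. (2026) construct budgeted sets from data. Bertsimas & Goyal (2010) compare robust and stochastic optimal values in two-stage problems, but for a given uncertainty set.

The closest theoretical work is that of Bertsimas et al. (2004), who compare the norm induced by a budget with the Euclidean norm. Proposition 3.2(i)–(ii) is theirs, and our $O(T^{1/4})$ upper bound follows readily from it. A gap between two norms does not by itself show that optimal plans are poor, especially when $T$ budgets are tuned after seeing the instance. Indeed, the last row of Table 1 shows that tuning can avoid most of the gap.

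We also use two standard tools. One is the threshold formula for a sum of largest entries (Bertsimas & Sim, 2003). The other is the logarithmic comparison between the Euclidean norm and a Lorentz norm; see Patton et al. (2023) for related approximations of symmetric norms. To our knowledge, the lower bounds, the exponent $1/6$, and the guarantee for non-monotone budgets are new.

## 3. Problem statement and evaluation of robust plans

### 3.1. Robust model

Period $t\in\{1,\dots,T\}$ has demand $d_t$, setup cost $s_t$, unit production cost $v_t$, holding cost $h_t$ and backorder cost $b_t$. All are nonnegative, and $h_t\le b_t\le\kappa h_t$. The yield is $\bar\rho_t+\hat\rho_tZ_t\in(0,1]$ with $Z_t\in[-1,1]$. The yield is *stationary* if $\bar\rho_t$ and $\hat\rho_t$ do not depend on $t$.

We describe a lot of size $X_t\ge0$ by its nominal output $x_t=\bar\rho_tX_t$, and we set
$$\delta_t=\hat\rho_t/\bar\rho_t<1,\qquad c_t=v_t/\bar\rho_t,\qquad a_t=\delta_tx_t,\qquad e_t=\sum_{\tau\le t}(x_\tau-d_\tau).$$
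Any values $\delta_t\in[0,1)$ can be realized with $\bar\rho_t=1/2$. The net stock in period $t$ is $W_t=e_t+\sum_{\tau\le t}a_\tau Z_\tau$. The setup and production cost is $P(x)=\sum_{t:x_t>0}(s_t+c_tx_t)$.

For a nonnegative vector $a$ and a number $\gamma\ge0$, let
$$S_\gamma(a)=\max\Big\{\sum_i a_iz_i:\ 0\le z_i\le1,\ \sum_i z_i\le\gamma\Big\}.$$
Given budgets $\Gamma=(\Gamma_1,\dots,\Gamma_T)\ge 0$, write $a_{[t]}=(a_1,\dots,a_t)$ and $A_t=S_{\Gamma_t}(a_{[t]})$. The uncapacitated model (4)–(6) of Metzker et al. (2022) minimizes
$$R_\Gamma(x)=P(x)+\sum_tH_t,\qquad H_t=\max\{h_t(e_t+A_t),\ b_t(A_t-e_t)\}.$$
We call a minimizer *$\Gamma$-optimal*. We omit the big-$M$ bounds of their MILP. Trimming a lot until its lowest possible output equals the total demand raises no cost in any scenario, so every optimal plan of the MILP is $\Gamma$-optimal.

The cost $H_t$ is nondecreasing in $A_t$, and it is $b_t$-Lipschitz in each of $e_t$ and $A_t$. Moreover,
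$$h_t(|e_t|+A_t)\le H_t\le\kappa h_t(|e_t|+A_t).\tag{1}$$

### 3.2. Loss of a plan

To evaluate a plan, we draw the $Z_t$ independently and uniformly from $[-1,1]$. The realized cost is
$$K=P(x)+\sum_t\max\{h_tW_t,-b_tW_t\}.$$

**Definition 3.1** (Loss). Let $J(x)$ be the mean, the 95th percentile or the 99th percentile of $K$. The *loss* of $x$ is $J(x)/\inf_{x'}J(x')$, where $x'$ ranges over all static plans.

All our results hold for each of the three criteria, because one function controls them all. Let
$$\sigma_t=\|a_{[t]}\|_2,\qquad \Phi(x)=P(x)+\sum_th_t(|e_t|+\sigma_t),\qquad\Phi^*=\inf_x\Phi(x).$$

**Proposition 3.1.** *Every plan satisfies $\Phi(x)/8\le J(x)\le10\kappa\Phi(x)$. Hence its loss is within a factor $80\kappa$ of $\Phi(x)/\Phi^*$.*

*Proof.* See Appendix A. □

This gives two benchmarks. If the budgeted set is replaced by the Euclidean unit ball, then $A_t=\sigma_t$, and (1) bounds the loss by $80\kappa^2$. If demand is uncertain instead of yield, then $a$ is a fixed vector of demand deviations. One can choose $\Gamma_t$ so that $A_t=\sigma_t$, and the same bound follows. The losses below therefore come from combining a budget with deviations that depend on the lot sizes.

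### 3.3. Properties of the budgeted uncertainty set

**Definition 3.2** (Threshold). The *threshold* of $a$ for the budget $\gamma$ is the $(\lfloor\gamma\rfloor+1)$-th largest entry of $a$, or $0$ if there is no such entry.

**Proposition 3.2.** *Let $a\in\mathbb R^n_+$ have threshold $\theta$ for the budget $\gamma$.*

*(i) $S_\gamma(a)\le\sqrt\gamma\,\|a\|_2$.*

*(ii) If $\gamma\ge\sqrt n$, then $\|a\|_2\le S_\gamma(a)$.*

*(iii) If $\gamma>0$, then $\|a\|_2\le S_\gamma(a)+\|a\|_1/(4\gamma)$.*

*(iv) Suppose one entry is lowered and another is raised. Then $S_\gamma$ does not increase if the raised entry stays at most $\theta$. It also does not increase if both entries move by the same amount and the lowered entry stays at least $\theta$.*

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality, since $\|z\|_2^2\le\gamma$. Every $a'\ge0$ satisfies
$$S_\gamma(a')\le\gamma\theta+\sum_i(a'_i-\theta)^+,$$
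and a greedy choice of $z$ gives equality for $a'=a$. This proves (iv).

Splitting each entry at $\theta$ gives $\|a\|_2\le\sum_i(a_i-\theta)^++\|\min(a,\theta)\|_2$. The last norm is at most $\theta\sqrt n$, which proves (ii). It is also at most $\sqrt{\theta\|a\|_1}\le\gamma\theta+\|a\|_1/(4\gamma)$, which proves (iii). □

Part (iv) describes two weaknesses of the model. It does not penalize the concentration of production below the threshold, nor its concentration above the threshold. Propositions 4.2 and 4.3 force every calibration to suffer from one of them.

## 4. Results and discussions

Asymptotic statements refer to $T\to\infty$, and their constants may depend on $\kappa$.

### 4.1. The price of large budgets

**Proposition 4.1.** *Fix a stationary yield with $\delta_t=\delta>0$ and an integer $1\le n\le T$. There is an instance on which, whenever $\Gamma_T\ge n$, every $\Gamma$-optimal plan has loss $\Omega(\sqrt n)$.*

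*Proof.* Take $h_T=1$, $b_T=\kappa$ and $d_T=1/\delta$. Let $s_t=n^{-3/2}$ for $t\le n$ and $s_t=1$ otherwise. All other costs and demands are zero. Equal lots in the first $n$ periods give $\Phi^*\le2/\sqrt n$.

A plan that uses a later period has $\Phi\ge1$. For any other plan, $A_T=\delta\sum_tx_t$, so $H_T$ depends only on the total output $Q$. If such a plan is $\Gamma$-optimal, it has at most one lot, and $\Phi\ge|Q-1/\delta|+\delta Q\ge1$. □

Thus, even for stationary yields, budgets proportional to $T$ can lose $\Omega(T^{1/2})$, and square-root budgets can lose $\Omega(T^{1/4})$.

### 4.2. Best budgets for non-stationary inventory costs

An instance has *spread at most $\eta$* if $\delta_t\le\eta\delta_\tau$ for all $t,\tau$. The value $\eta=\infty$ imposes no restriction. Stationary yields have $\eta=1$, and the instances of Metzker et al. (2022) have $\eta\le4.2$. Put
$$g=\min\{T^{1/4},(\eta^2T)^{1/6}\}.$$

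**Proposition 4.2.** *Let $\eta\in[1,\infty]$.*

*(a) With $\Gamma_t=g^2$ for all $t$, every $\Gamma$-optimal plan of every instance of spread at most $\eta$ has loss $O(g)$.*

*(b) For all large $T$, there is an instance of spread at most $\eta$ on which, for every $\Gamma$, every $\Gamma$-optimal plan has loss $\Omega(g)$. It has no setup costs, it has $b_t=\kappa h_t$, and its yield is stationary if $\eta=1$.*

*Proof of (a).* Let $x$ be $\Gamma$-optimal and let $x^*$ be any plan, whose quantities we mark with a star. By (1) and Proposition 3.2(i),
$$R_\Gamma(x)\le R_\Gamma(x^*)\le\kappa g\,\Phi(x^*).$$
If $g=T^{1/4}$, then Proposition 3.2(ii) gives $\Phi(x)\le R_\Gamma(x)$, and we are done.

Otherwise, $\eta\sqrt T=g^3$. The cumulative outputs of the two plans differ by $e_t-e_t^*$, so
$$\|a_{[t]}\|_1\le\eta\|a^*_{[t]}\|_1+|e_t|+|e^*_t|\le g^3\sigma_t^*+|e_t|+|e_t^*|.$$
Proposition 3.2(iii) now yields $\sigma_t\le A_t+\frac14|e_t|+\frac g4(\sigma_t^*+|e_t^*|)$. Therefore
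$$\Phi(x)\le\tfrac54R_\Gamma(x)+\tfrac g4\Phi(x^*)\le\tfrac32\kappa g\,\Phi(x^*).$$

*Proof of (b).* Let $m=\lfloor g^2/3\rfloor\ge4$, $\eta'=\min\{\eta,\sqrt m\}$ and $\delta=m^{-1/2}$. The definition of $g$ gives $T\ge3m^3/\eta'^2$. Since $m^2\le m^3/\eta'^2$, the number $n=T-m-m^2$ is at least $m^3/\eta'^2$.

Take $\bar\rho_t=1/2$ and divide the horizon into three consecutive groups.

| Group | Periods | $\delta_t$ | $c_t$ |
|---|---|---|---|
| I | $m$ | $\delta$ | $0$ in period 1, otherwise $2\kappa\delta^2$ |
| II | $m^2$ | $\delta$ | $0$ |
| III | $n$ | $\delta/\eta'$ | $\delta^4$ |

The only nonzero demands are $d_m=m/\delta$ and $d_T=m^2/\delta$. The only nonzero holding costs are $h_m=\delta$ and $h_T=1$.

Consider the plan that spreads $d_m$ evenly over group I and $d_T$ evenly over group III. It has
$$P\le(2\kappa+1)\sqrt m,\qquad e_m=e_T=0,\qquad h_m\sigma_m=1,\qquad\sigma_T^2=m+\frac{m^4}{\eta'^2n}\le2m.$$
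Hence $\Phi^*\le5\kappa\sqrt m$. It remains to prove that every $\Gamma$-optimal plan $x$ has $\Phi(x)\ge m/8$.

Suppose not. Then $\delta|e_m|$, $|e_T|$ and $\sigma_T$ are all below $m/8$. It follows that
$$\sum_{t\in\mathrm I}a_t=m+\delta e_m>\frac{7m}8,\qquad \delta\sum_{t\in\mathrm{II}\cup\mathrm{III}}x_t=m^2+\delta(e_T-e_m)\ge\frac{m^2}2.\tag{2}$$
Let $\theta$ be the threshold of $a$ for the budget $\Gamma_T$.

*Case 1: $\theta\le1/2$.* If $a_t>1/2$ for some $2\le t\le m$, move a small output $\varepsilon$ from period $t$ to period 1. The stocks $e_m$ and $e_T$ do not change, and $A_T$ does not increase, by Proposition 3.2(iv). The value $A_m$ increases by at most $\delta\varepsilon$, so $H_m$ increases by at most $\kappa\delta^2\varepsilon$. Production costs fall by $2\kappa\delta^2\varepsilon$, which contradicts optimality. Thus $a_t\le1/2$ for $2\le t\le m$. Now (2) gives $a_1>3m/8>\sigma_T$, which is impossible.

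*Case 2: $\theta>1/2$.* Suppose that group III is used and that $a_t<1/2$ for some $t$ in group II. Moving a small output from group III to $t$ lowers the production cost and raises no $H_\tau$, again by Proposition 3.2(iv). So either group III is unused, or $a_t\ge1/2$ throughout group II. In both situations $\sum_{t\in\mathrm{II}}a_t\ge m^2/2$, using (2) in the first. Group II has $m^2$ periods, so $\sigma_T\ge m/2$, a contradiction. □

### 4.3. Nondecreasing budgets with stationary inventory costs

The last instance has small yield deviations and charges for inventory in only two periods. For nondecreasing budgets, neither feature is needed.

**Proposition 4.3.** *Fix $\kappa\ge1$ and any stationary yield with $\delta_t=\delta>0$. For all large $T$, there is an instance with this yield and with $h_t=1$, $b_t=\kappa$ in every period, on which every $\Gamma$-optimal plan for every nondecreasing $\Gamma$ has loss $\Omega(T^{1/6})$. The constant depends only on $\kappa$ and $\delta$.*

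*Proof.* See Appendix B. □

The constant budget $T^{1/3}$ matches this bound, by Proposition 4.2(a). The instance requires large budgets early in the horizon and small budgets near its end, so no nondecreasing sequence can serve both parts.

### 4.4. Non-monotone budgets

When holding costs are comparable, different periods can control different scales of lot size. We define
$$\Gamma_t=4^{\nu(T-t+1)},\tag{3}$$
where $2^{\nu(u)}$ is the largest power of 2 dividing $u$. Read backwards from period $T$, the sequence is $1,4,1,16,1,4,1,64,\dots$. Budgets above $t$ can be capped at $t$ without changing the model.

**Proposition 4.4.**

*(a) Suppose $h\le h_t\le\omega h$ for all $t$, where $h>0$. For arbitrary yields and the budgets (3), every $\Gamma$-optimal plan has loss $O(\omega^2\sqrt{\log T})$.*

*(b) For all large $T$, there is an instance with $h_t=b_t=1$ and non-stationary yields on which, for every $\Gamma$, every $\Gamma$-optimal plan has loss $\Omega(\sqrt{\log T})$.*

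*Proof.* See Appendix C. □

On the instances of Proposition 4.3, the budgets (3) therefore beat every nondecreasing sequence by a factor $\Omega(T^{1/6}/\sqrt{\log T})$.

## 5. Conclusion

Under independent uniform yields and a bounded backorder-to-holding ratio, no calibration of the budgets gives the robust LSP a constant-factor guarantee for the mean cost or its 95th or 99th percentile. The optimal losses are of order $T^{1/4}$ in general, $T^{1/6}$ for stationary yields, and $\sqrt{\log T}$ for comparable holding costs. The last guarantee is impossible with nondecreasing budgets.

The lower bounds concern exactly optimal plans on constructed instances with non-stationary demands and non-stationary production or setup costs. They do not contradict the short-horizon experiments of Metzker et al. (2022), and they do not concern the worst-case cost criterion.

Two cases with stationary inventory costs remain open. With arbitrary yields and nondecreasing budgets, the optimal loss lies between the orders $T^{1/6}$ and $T^{1/4}$. With stationary yields and arbitrary budgets, it lies between a constant and the order $\sqrt{\log T}$.

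## References

Bertsimas, D., & Goyal, V. (2010). On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35, 284–305.

Bertsimas, D., Pachamanova, D., & Sim, M. (2004). Robust linear optimization under general norms. *Operations Research Letters*, 32, 510–516.

Bertsimas, D., & Sim, M. (2003). Robust discrete optimization and network flows. *Mathematical Programming*, 98, 49–71.

Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research*, 52, 35–53.

Bertsimas, D., & Thiele, A. (2006). A robust optimization approach to inventory theory. *Operations Research*, 54, 150–168.

Chu, J., Huang, K., & Thiele, A. (2019). A robust optimization approach to model supply and demand uncertainties in inventory systems. *Journal of the Operational Research Society*, 70, 1885–1899.

Fairbrother, J., Goerigk, M., & Zeng, Q. (2026). Constructing data-driven budgeted uncertainty sets for robust optimization. arXiv:2610.37537.

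Mamani, H., Nassiri, S., & Wagner, M. R. (2017). Closed-form solutions for robust inventory management. *Management Science*, 63, 1625–1643.

Metzker, P., Thevenin, S., Adulyasak, Y., & Dolgui, A. (2022). Robust optimization for lot-sizing problems under yield uncertainty. *Computers & Operations Research*, 149, 106025.

Patton, K., Russo, M., & Singla, S. (2023). Submodular norms with applications to online facility location and stochastic probing. In *APPROX/RANDOM 2023*.

## Appendices

### Appendix A. Proof of Proposition 3.1

Let $K_0=P+\sum_th_t|W_t|$, so that $K_0\le K\le\kappa K_0$. We have $\mathbb EW_t^2=e_t^2+\sigma_t^2/3$. The $Z_\tau$ are independent and symmetric, with $\mathbb EZ_\tau^4\le3(\mathbb EZ_\tau^2)^2$. Expanding the fourth power gives $\mathbb EW_t^4\le3(\mathbb EW_t^2)^2$. Hölder's inequality then gives $\mathbb E|W_t|\ge(\mathbb EW_t^2/3)^{1/2}$.

Put $V=P+\sum_th_t(\mathbb EW_t^2)^{1/2}$. The Cauchy–Schwarz inequality gives $(|e_t|+\sigma_t)^2\le4\,\mathbb EW_t^2$, so $\Phi/2\le V\le\Phi$. Using Minkowski's inequality for the last step,
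$$\Phi/4\le V/\sqrt3\le\mathbb EK_0\le(\mathbb EK_0^2)^{1/2}\le V.$$
This proves the claim for the mean.

The percentiles are zero if $\Phi=0$. Otherwise, the Paley–Zygmund inequality gives
$$\Pr\big(K_0\ge\tfrac12\mathbb EK_0\big)\ge\frac{(\mathbb EK_0)^2}{4\,\mathbb EK_0^2}\ge\frac1{12}>0.05.$$
Both percentiles are thus at least $\Phi/8$. Markov's inequality for $K_0^2$ gives $\Pr(K>10\kappa\Phi)\le0.01$, so both are at most $10\kappa\Phi$. □

### Appendix B. Proof of Proposition 4.3

**The instance.** Let $r=\lfloor(T/3)^{1/6}\rfloor\ge2$ and $m=r^2$. A *closed* period has setup cost $r^8$, no production cost and no demand. All other periods have no setup cost. The horizon has six consecutive phases.

| Phase | Length | $c_t$ | Demand |
|---|---|---|---|
| 1 | $m$ | $0$ | $3m/\delta$ in its last period |
| 2 | remainder, at least $r^6$ | closed | none |
| 3 | $m^2$ blocks of $m$ periods | $0$ in the first period of each block, otherwise $\Lambda r^3$ | $1/(\delta m)$ in each period |
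| 4 | $r^5$ | closed | none |
| 5 | $m$ | $0$ in its first period, otherwise $2\kappa m$ | $r^5/\delta$ in its last period |
| 6 | $r^3$ | closed | none |

We call the first period of each block *cheap*. The constant $\Lambda\ge1$ is fixed below. Constants in $O(\cdot)$ depend only on $\kappa$ and $\delta$, and not on $\Lambda$.

**A good plan.** Spread the demands of phases 1 and 5 evenly over their phases, and produce lot-for-lot in phase 3. Then $P=O(\Lambda r^7)$ and $\sum_t|e_t|=O(r^7)$. We have $\sigma_t^2\le10m$ before phase 5, and $\sigma_t=O(r^4)$ in the last $m+r^3$ periods. Hence $\Phi^*=O(\Lambda r^7)$.

It suffices to prove $\Phi(x)\ge r^8/8$ whenever $\Gamma$ is nondecreasing and $x$ is $\Gamma$-optimal. Suppose instead that $\Phi(x)<r^8/8$. Then $x$ uses no closed period. In each phase $k\in\{2,4,6\}$, the quantities $e_t$ and $\sigma_t$ take constant values $e^{(k)}$ and $\sigma^{(k)}$. The lengths of these phases imply
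$$|e^{(2)}|<m/8,\qquad |e^{(4)}|,\ \sigma^{(4)}<r^3/8,\qquad |e^{(6)}|,\ \sigma^{(6)}<r^5/8.\tag{B.1}$$
Let $p$ be the first period of phase 5.

**Case 1: $\Gamma_p\ge m$.** Every entry of $a$ outside phase 5 is below $r^3/8$, and phase 5 has only $m$ periods. So for every $t\ge p$, the threshold of $a_{[t]}$ for $\Gamma_t$ is below $r^3/8$.

Suppose $a_i>r^3/8$ for a period $i>p$ of phase 5, and move a small output $\varepsilon$ from $i$ to $p$. For $t\ge i$, the cost $H_t$ does not increase, by Proposition 3.2(iv). In each of the fewer than $m$ periods $p\le t<i$, it increases by at most $2\kappa\varepsilon$. Production costs fall by $2\kappa m\varepsilon$, which contradicts optimality.

Thus $a_i\le r^3/8$ for all $i>p$. The entries of phase 5 sum to $r^5+\delta(e^{(6)}-e^{(4)})>3r^5/4$. Hence $a_p>5r^5/8$, which contradicts the bound on $\sigma^{(6)}$.

**Case 2: $\Gamma_p<m$.** Let $\mu$ be the average of $a_t$ over phase 1. By (B.1), $2<\mu<4$. Taking $z_i=\Gamma_t/m$ on phase 1 shows that
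$$A_t\ge\mu\Gamma_t\qquad(m\le t<p).$$
Let $E$ be the sum of $a_t$ over the periods of phase 3 that are not cheap. We bound $E$ by comparing $x$ with a plan $x'$ that avoids these periods. Its quantities carry a prime.

*Construction of $x'$.* Put $\beta=(\kappa-1)/(\kappa+1)$. For fixed $A\ge0$, the function $\max\{e+A,\kappa(A-e)\}$ is minimized at $e=\beta A$, with value $(1+\beta)A$. We therefore let the stock of $x'$ follow $\beta\mu\Gamma_t$.

Let $t_\ell$ be the first period of block $\ell$, and let $t_{m^2+1}$ be the first period of phase 4. Set $y_0=0$ and $y_\ell=\beta\mu\Gamma_{t_\ell}$. This sequence is nondecreasing and lies in $[0,4m]$. Let $q=1/\delta$ be the demand of one block. Set $w_0=e^{(2)}+q$, and let $w_\ell$ be the point of $[w_{\ell-1}-q,\,w_{\ell-1}+q]$ closest to $y_\ell$.

The plan $x'$ produces $\mu/\delta$ in every period of phase 1, and it agrees with $x$ in phase 5. Its only other lots are
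$$x'_{t_\ell}=q+w_\ell-w_{\ell-1}\in[0,2q],\qquad \ell=1,\dots,m^2.$$
Thus $e'_t\in[w_\ell-q,w_\ell]$ throughout block $\ell$. Each $w_\ell$ lies between $w_{\ell-1}$ and $y_\ell$, so $|w_\ell|=O(m)$. The cheap lots have $a'_t\le2<\mu$, and so
$$A'_t=\mu\Gamma_t\le A_t\qquad(m\le t<p).$$

*Tracking error.* By construction,
$$|w_\ell-y_\ell|\le|w_{\ell-1}-y_{\ell-1}|+(y_\ell-y_{\ell-1})-q\,\mathbf 1[w_\ell\ne y_\ell].$$
Summing over $\ell$ shows that $w_\ell\neq y_\ell$ in only $O(m)$ blocks. Consequently,
$$\sum_{t\in\text{phase 3}}|e'_t-\beta\mu\Gamma_t|\le m\sum_{\ell=1}^{m^2}\big(|w_\ell-y_\ell|+q+y_{\ell+1}-y_\ell\big)=O(m^3).\tag{B.2}$$

*Comparison of the costs.* We bound $\sum_t(H'_t-H_t)$ phase by phase.

- In phases 1 and 4, $H'_t=O(m)$ and $H_t\ge0$. The total is $O(r^7)$.
- In phase 2, $e'_t=e_t$ and $A'_t\le A_t$. The total is at most zero.
- In phase 3, $H_t\ge(1+\beta)\mu\Gamma_t$ and $H'_t\le(1+\beta)\mu\Gamma_t+\kappa|e'_t-\beta\mu\Gamma_t|$. The total is $O(r^6)$ by (B.2).
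- In phases 5 and 6, $|e'_t-e_t|=O(r^3)$ by (B.1), and $A'_t\le A_t+\sum_{\tau<p}a'_\tau=A_t+O(r^4)$. The total is $O(r^7)$.

The whole sum is therefore at most $Cr^7$, where $C\ge1$ depends only on $\kappa$ and $\delta$. On the other hand, $P(x)-P(x')=\Lambda r^3E/\delta\ge\Lambda r^3E$. We fix $\Lambda=8C$. Optimality of $x$ then gives $E\le m^2/8$.

*Conclusion of Case 2.* There are at least $m^3/2$ periods $t$ of phase 3 by which at least half of the demand of that phase has occurred. For such a $t$, the entries of $a$ in the cheap periods up to $t$ sum to at least
$$\frac{m^2}2+\delta(e_t-e^{(2)})-E\ge\frac{m^2}4-|e_t|.$$
There are at most $m^2$ cheap periods, so this sum is at most $m\sigma_t$. Hence $\sigma_t+|e_t|\ge m/4$. Summing over these periods gives $\Phi(x)\ge m^4/8=r^8/8$, a contradiction. □

### Appendix C. Proof of Proposition 4.4

**Part (a).** For $a\in\mathbb R^n_+$ and an integer $L\ge0$, let $N_L(a)=\sum_{i=0}^L2^{-i}S_{4^i}(a)$. The $j$-th largest entry has weight at most $2/\sqrt j$ in this sum. The Cauchy–Schwarz inequality gives
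$$N_L(a)\le2\sqrt{1+\ln n}\,\|a\|_2.\tag{C.1}$$
The entries with ranks in $(4^i,4^{i+1}]$ are each at most $4^{-i}S_{4^i}(a)$. Their Euclidean norm is thus at most $\sqrt3\,2^{-i}S_{4^i}(a)$. The largest entry equals $S_1(a)$. By the triangle inequality,
$$\|a\|_2\le3N_L(a)\qquad\text{if }n\le4^{L+1}.\tag{C.2}$$

We claim that every plan satisfies
$$\frac1{26}\sum_t\sigma_t\le\sum_tA_t\le4\sqrt{1+\ln T}\sum_t\sigma_t.\tag{C.3}$$
Let $B_\ell$ be the set of periods $t$ with $2^\ell\le T-t+1<2^{\ell+1}$, and consider only nonempty sets. The budgets in $B_\ell$ are of the form $4^i$ with $0\le i\le\ell$, and each occurs at most $2^{\ell-i}$ times. If $B_\ell$ has its full size $2^\ell$, each occurs at least $2^{\ell-1-i}$ times.

For the left inequality, let $a_{B_\ell}$ be the restriction of $a$ to $B_\ell$. These entries affect $\sigma_t$ in fewer than $2^{\ell+1}$ periods, so
$$\sum_t\sigma_t\le\sum_\ell2^{\ell+1}\|a_{B_\ell}\|_2.$$
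The term $\ell=0$ is at most $2A_T$, because $\Gamma_T=1$. For $\ell\ge1$, the set $B_{\ell-1}$ has full size and comes after $B_\ell$. By (C.2),
$$\sum_{t\in B_{\ell-1}}A_t\ge2^{\ell-2}N_{\ell-1}(a_{B_\ell})\ge\frac{2^{\ell+1}}{24}\|a_{B_\ell}\|_2.$$
Summing over $\ell$ proves the left inequality.

For the right inequality, let $t_\ell=T+1-2^\ell$ be the last period of $B_\ell$. By (C.1),
$$\sum_{t\in B_\ell}A_t\le2^\ell N_\ell(a_{[t_\ell]})\le2^{\ell+1}\sqrt{1+\ln T}\,\sigma_{t_\ell}.$$
The sets $\{t:2^{\ell-1}<T-t+1\le2^\ell\}$ are disjoint. The $\ell$-th has at least $2^{\ell-1}$ elements, and $\sigma_t\ge\sigma_{t_\ell}$ on it. Hence $\sum_\ell2^\ell\sigma_{t_\ell}\le2\sum_t\sigma_t$, which completes the proof of (C.3).

Now let $x$ be $\Gamma$-optimal and let $x^*$ be any plan. By (1), (C.3) and $h\le h_t\le\omega h$,
$$\Phi(x)\le26\,\omega R_\Gamma(x)\le26\,\omega R_\Gamma(x^*)\le104\,\kappa\omega^2\sqrt{1+\ln T}\;\Phi(x^*).$$

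**Part (b).** Let $n=\lfloor\sqrt T\rfloor$ and $D=2\sqrt n$. Periods $i\le n$ have $s_i=1$ and $\delta_i=\sqrt i/D$. Later periods have $s_t=T$ and $\delta_t=1/2$. Production costs are zero, and the only demand is $d_n=D$.

Put $L_n=\sum_{i\le n}1/i$. The plan $x_i=D/(iL_n)$ for $i\le n$ has $\sigma_T=L_n^{-1/2}$. Therefore
$$\Phi^*\le n+nD+TL_n^{-1/2}=O\big(T/\sqrt{\log T}\big).$$

Suppose that a $\Gamma$-optimal plan has $\Phi(x)<T/8$. It produces nothing after period $n$. Since $T-n\ge T/2$, it has $|e_T|<1/4$ and $\sigma_T<1/4$. Its total output $Q=D+e_T$ thus exceeds $D/2$.

We show that all positive entries of $a$ are equal. Let $\alpha_1<\dots<\alpha_k$ be their distinct values, and let $U_j=\{i:a_i\ge\alpha_j\}$. Let $x^j$ be the plan of total output $Q$ whose vector $a^j$ is constant on $U_j$ and zero elsewhere. Decomposing $a$ into its level sets gives
$$x=\sum_j\lambda_jx^j,\qquad\lambda_j>0,\qquad\sum_j\lambda_j=1.$$

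One ordering of the periods sorts $a$ and all the $a^j$. On vectors with a common ordering, each $S_{\Gamma_t}$ is linear, so $A_t(x)=\sum_j\lambda_jA_t(x^j)$. The same identity holds for $|e_t|$. Indeed, $e_t$ is nonnegative and linear in the plan for $t<n$, and it equals $Q-D$ for all these plans when $t\ge n$. Since $h_t=b_t=1$, we have $H_t=|e_t|+A_t$, so the identity also holds for $H_t$.

If $k\ge2$, the setup costs satisfy $|U_1|>\sum_j\lambda_j|U_j|$. Then $R_\Gamma(x)>\sum_j\lambda_jR_\Gamma(x^j)$, which contradicts optimality. Hence $k=1$, and
$$Q=\alpha_1D\sum_{i\in U_1}i^{-1/2}\le2\alpha_1D\sqrt{|U_1|}=2D\sigma_T<D/2.$$
This contradicts $Q>D/2$. Every $\Gamma$-optimal plan therefore has $\Phi(x)\ge T/8$, and Proposition 3.1 completes the proof. □
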